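# Smooth Regret Matching Beyond Softmax in Population Network Games: Which Choice Rules Converge to Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. showed that heterogeneous regret-matching agents reach quantal response equilibria in weighted zero-sum and weighted potential population network games, provided that they choose actions by softmax. They left other choice rules open. We answer this question for rules that weight each action by an increasing function of its average regret. Convergence in all potential games holds exactly for the weights $[1+\kappa\lambda z]_+^{1/\kappa}$ with $-1\le\kappa\le1$. This family contains softmax ($\kappa=0$) and regret matching with a constant bonus ($\kappa=1$). Convergence in both classes holds exactly for $-1\le\kappa\le0$. In that range the limit is always a single equilibrium, and the zero-sum error is $O(1/t)$. For $\kappa>0$ and $m$ actions, the guarantees of zero-sum convergence and of vanishing heterogeneity both break down at $\kappa=(4+o(1))/\ln^2m$.

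## I. Introduction

Regret matching plays each action in proportion to the positive part of its regret [2]. Replacing the positive part by another *link function* gives a large family of learning rules [3]. Regret bounds describe the time averages of such rules, but they do not determine what agents play at a given time.

For the original rule, continuous-time play approaches the Nash set in two-player potential games [4]. Recent discrete-time work proves convergence in potential games under alternation or clipping, and shows that the plain simultaneous rule can fail [5], [6].

Smooth regret matching applies softmax to average regrets [7]. Hu et al. [1] study it for heterogeneous populations on a network. Their main result, Theorem 4, gives convergence to a unique quantal response equilibrium (QRE) in weighted zero-sum games and to a compact connected set of QRE in weighted potential games. It builds on results for smooth Q-learning [8], [9] and parallels work on heterogeneous beliefs [10]. For homogeneous Gibbs dynamics with a potential, convergence to a single point is also known [11].

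Convergence theorems exist for many other smoothed best responses [12], [13]. Those rules ignore a common shift of all scores, so an agent's own past payoff drops out of the analysis. Among links, only the exponential has this property. For any other link, past payoff feeds back into the policy, and those theorems do not apply. The restriction to softmax is identified in [1] as a topic for further work. *Which links retain the convergence theorem, and for which of them does heterogeneity vanish?*

***Our model.*** We keep the games, the regret update and the continuous-time limit of [1]. The link is now arbitrary, and initial regret distributions need not have densities.

***Our approach & contributions.*** For power links, we show that each policy ascends its payoff regularized by a Rényi entropy, at a speed set by the size of the regret vector. For every other link, the linearized response has a rotational component at some rest point, and we turn this into persistent oscillation. No moment closure is used.

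Several tools come from earlier work. Rényi penalties and Fenchel couplings appear in [14]. Our metric is a conformal Hessian metric in the sense of [15]. The regret norm serves as an inverse step size in [5]. Gradient inequalities on faces and duplicated players are both used in [6].

Our contributions are the following.

- We determine all links for which the conclusion of [1, Theorem 4] holds. For these links we obtain single-point convergence and the optimal worst-case zero-sum rate.
- We determine all links that converge in every weighted potential game.
- For power links, we find the exact threshold for vanishing heterogeneity and an asymptotically sharp threshold for zero-sum convergence.
- We show that standard alternatives to softmax, such as softplus, fail in both classes of games.

## II. Preliminaries

### A. Population Network Games

A population network game (PNG) is played on a finite graph $(V,E)$. Population $i$ is a probability space of agents with measure $\mu_i$. It has a nonempty neighbor set $V_i$, a number $m_i\ge2$ of actions, and a policy simplex $\Delta_i$. Throughout, $m$ is an upper bound on the $m_i$.

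Agent $k$ plays $x_k$, and the mean policy of population $i$ is $\bar x_i=\int x_k\,d\mu_i$. Every agent of population $i$ faces the payoff vector

$$u_i(\bar x)=\frac1{|V_i|}\sum_{j\in V_i}A_{ij}\bar x_j .$$

Since policies sum to one, any affine function of the neighbors' policies has this form.

### B. Smooth Regret Matching with a Link

**Definition 1 (Link).** Let $-\infty\le\alpha<0<\beta\le\infty$. A link is a locally Lipschitz function $\phi:(-\infty,\beta)\to[0,\infty)$ such that

- $\phi=0$ on $(-\infty,\alpha]$;
- on $(\alpha,\beta)$, $\phi$ is positive and $C^1$, with $\phi'>0$;
- $\int_0^\beta\phi=\infty$, which is automatic if $\beta=\infty$.

We identify positive multiples of a link. The choice map is $F(R)_a=\phi(R_a)/\sum_b\phi(R_b)$, defined on $\Omega_i=\{R\in\mathbb R^{m_i}:\alpha<\max_aR_a<\beta\}$.

Let a dot denote differentiation in $\tau=\ln t$. The average regret of agent $k$ in population $i$ follows

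$$\dot R_k=r_k-R_k,\qquad r_k=u_i(\bar x)-\langle x_k,u_i(\bar x)\rangle\mathbf 1,\qquad x_k=F(R_k).\tag{1}$$

Initial regrets are measurable in $k$ and lie in a compact subset of $\Omega_i$. They are *homogeneous* if they are constant within each population.

Equation (1) is the continuous-time form of Algorithm 1 of [1]. The continuity equation in [1] replaces $r_k$ by its population mean. This shifts regrets by multiples of $\mathbf 1$ and leaves softmax policies unchanged. For other links the shift matters, so we keep each agent's own regret.

The **power links** are the deformed exponentials

$$\phi_\kappa(z)=[1+\kappa\lambda z]_+^{1/\kappa},\qquad -1\le\kappa\le1,\quad\lambda>0,\tag{2}$$

with $\phi_0(z)=e^{\lambda z}$. For $\kappa<0$ the domain is $z<1/(|\kappa|\lambda)$. Rescaling payoffs and regrets lets us take $\lambda=1$.

**Lemma 1.** *For every link, (1) has a unique global solution. The regrets of population $i$ stay in a compact subset of $\Omega_i$.*

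## III. Regret Dynamics Under Power Links

This section describes individual policies and then the heterogeneity of a population. The proofs, including that of Lemma 1, are in Appendix A.

Put $q=1+\kappa$. For $\kappa\ne0$ define

$$N(x)=\Big(\sum_ax_a^q\Big)^{1/q},\qquad g_a(x)=\partial_a\ln N(x)=\frac{x_a^\kappa}{\sum_bx_b^q},\qquad h(x)=\frac{\ln N(x)}\kappa .\tag{3}$$

For $q=0$, take $N$ to be the geometric mean. For $\kappa=0$, set $N=1$, $g=\mathbf 1$ and $h=\sum_ax_a\ln x_a$. When $q>0$, $-qh$ is the Rényi entropy of order $q$. When $\kappa\le0$, only interior policies occur.

Sums and quotients involving $x_a$ run over the support of $x$. Let $\pi_a=x_ag_a(x)$, which is a probability vector. For $v,v'$ tangent to the smallest face containing $x$, put

$$M_x(v,v')=\operatorname{Cov}_\pi(v/x,\ v'/x).$$

To a regret vector $R$ with policy $x=F(R)$ we attach

$$y=\mathbf 1+\kappa R,\qquad\sigma=\langle x,y\rangle>0,\qquad s=\sigma/N(x).$$

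**Theorem 1 (Policy Dynamics).** *Under a power link, each agent satisfies, at almost every time and for every such tangent vector $v$,*

$$\dot s=\frac1{N(x)}-s,\qquad\sigma M_x(\dot x,v)=\langle u_i(\bar x)-\nabla h(x),v\rangle .\tag{4}$$

The regularizer $h$ need not be convex when $\kappa>0$ [16]. Its convexity is governed by

$$\rho(x)=\frac1\kappa\Big(\sum_ax_a^{1+\kappa}\sum_ax_a^{1-\kappa}-1\Big).\tag{5}$$

For $\kappa<0$, Cauchy–Schwarz gives $\rho\le0$. For $\kappa>0$, let $\rho_m(\kappa)$ be the supremum of $\rho$ over policies on $m$ actions, and define

$$\kappa_m=\max\{\kappa\in(0,1]:\rho_m(\kappa)\le1\},\qquad\kappa_m'=\max\{\kappa\in(0,1]:m^{\kappa/q}\rho_m(\kappa)\le1\}.$$

**Lemma 2.** *These maxima exist, and $\rho_m(\kappa)/\kappa$ is nondecreasing. We have $\kappa_m'\le\kappa_m$, $\kappa_2=1$, and $\kappa_m<1$ for $m\ge3$. Both $\kappa_m$ and $\kappa_m'$ equal $(4+O(1/\ln m))/\ln^2m$.*

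Call $x$ a **response** to a payoff vector $u$ if $x=F(u-\langle x,u\rangle\mathbf 1)$.

**Theorem 2 (Vanishing Heterogeneity).** *Consider the link $\phi_\kappa$ and games with at most $m$ actions per population.*

1. *If $\kappa\le\kappa_m$, each payoff vector has exactly one response, which depends continuously on it. In every PNG, $\sup_{k,l}|x_k-x_l|\to0$ within each population.*
2. *If $\kappa<\kappa_m$, this supremum is $O(t^{-\gamma})$ for some $\gamma>0$.*
3. *If $\kappa>\kappa_m$, there is a PNG in which two halves of a population keep different policies forever.*

Thus, when agents track their own regrets, vanishing heterogeneity depends on the choice rule.

## IV. Convergence in Weighted Zero-Sum and Potential Population Network Games

**Definition 2 (Weighted Zero-Sum PNG).** There are $\omega_i>0$ with $\sum_i\omega_i\langle x_i,u_i(x)\rangle=0$ for all profiles $x$.

**Definition 3 (Weighted Potential PNG).** There are $w_i>0$ and a function $U$ such that, for all $x$ and $x_i'$,

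$$\langle x_i-x_i',u_i(x)\rangle=w_i[U(x)-U(x_i',x_{-i})].$$

Such a $U$ is affine in each $x_i$, hence polynomial.

**Definition 4 (QRE).** A QRE is a tuple of policy distributions $\nu_i$, with means $\bar x_i$, such that $\nu_i$-almost every policy is a response to $u_i(\bar x)$. It is *homogeneous* if each $\nu_i$ is a point mass.

When responses are unique, every QRE is homogeneous. For softmax this is the logit QRE of [1]. Theorem 4 of [1] states that softmax has the following two properties.

- **(Z)** Every weighted zero-sum PNG has a unique QRE, and all agents' policies converge to it from every initial condition.
- **(P)** In every weighted potential PNG and from every initial condition, the weak limit points of the policy distributions form a compact connected set of QRE.

**Theorem 3 (Classification of Convergent Links).**

**(a)** *A link satisfies (P) if and only if it is a power link. For $\phi_\kappa$, suppose in addition that $\kappa<\kappa_m$, or that each population consists of finitely many positive-mass groups with common initial regrets. Then every agent's policy converges, and the limit set is a single QRE.*

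**(b)** *A link satisfies both (Z) and (P) if and only if it is a power link with $-1\le\kappa\le0$. For these links, in weighted zero-sum games,*

$$\Big(\sum_i\int|x_k-x_i^*|^2\,d\mu_i\Big)^{1/2}=O(1/t),$$

*and this order cannot be improved.*

**(c)** *Let $0<\kappa\le1$, and restrict to games with at most $m$ actions per population. Then $\phi_\kappa$ satisfies (Z) if $m=2$ or $\kappa<\kappa_m'$. It violates (Z) if $\kappa>\kappa_m$.*

**(d)** *Among links with $\beta=\infty$ and with $\inf\phi=0$ or $\sup\phi=\infty$, only softmax satisfies (Z).*

*Each failure occurs in a game with at most three populations. In that game, policies fail to converge for a set of homogeneous initial regrets of positive Lebesgue measure.*

***Proof outline.*** The complete proof is in Appendix B. It has four steps.

**(1) Potential games.** By Theorem 1, the potential minus the agents' weighted average regularizer is nondecreasing. A gradient inequality on each face then bounds the length of the policy paths.

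**(2) Zero-sum games.** For $\kappa\ne0$ put $G(x',R)=(sN(x')-\langle x',y\rangle)/\kappa$. For $\kappa=0$ put $G(x',R)=\mathrm{KL}(x'\|F(R))$.

**Lemma 3.** *Let $x^*$ be a response to $u^*$, with regret $R^*=u^*-\langle x^*,u^*\rangle\mathbf 1$. An agent facing the payoff vector $u$ satisfies*

$$\frac d{d\tau}G(x^*,R)=\langle x-x^*,u-u^*\rangle-G(x^*,R)-G(x,R^*)+\Xi,\qquad\Xi=\frac{(N(x)-N(x^*))^2}{\kappa N(x)N(x^*)},\tag{6}$$

*where $\Xi=0$ if $\kappa=0$.*

The first term cancels across a zero-sum network, and $G\ge0$. The remainder $\Xi$ is nonpositive for $\kappa\le0$. Below the threshold, it is dominated by the two $G$ terms.

**(3) Linearization for an arbitrary link.** Put $\psi=\phi'/\phi$ and $T=1/\psi$. Call $R^*\in(\alpha,\beta)^m$ *balanced* if $\sum_aR_a^*\phi(R_a^*)=0$. Then $x^*=F(R^*)$ is a response to the payoff vector $R^*$.

Evaluate $\psi$ and $T$ at the coordinates of $R^*$. Let $\mathbb E$ average with weights $x^*$, and put $\bar T=\mathbb ET$. Give the tangent space of the simplex the inner product determined by

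$$\|v\|^2=M(v,v)=\min_{c\in\mathbb R}\mathbb E[T(v/x^*-c)^2].$$

For $\xi\in\mathbb R^m$, let $\xi^\sharp$ be the tangent vector with $M(\xi^\sharp,\cdot)=\langle\xi,\cdot\rangle$. Define

$$v_T=T^\sharp/\bar T,\qquad v_R=(R^*)^\sharp,\qquad Qv=M(v_R,v)\,v_T .$$

**Lemma 4.** *Perturb the regret by $\xi$ and the payoff by $\delta u$. Then $v=DF(R^*)\xi$ and $e=\mathbb E\xi$ are linear coordinates, in which (1) linearizes to*

$$\dot v=-v+Qv+\delta u^\sharp,\qquad\dot e=-e-\langle R^*,v\rangle .\tag{7}$$

*Moreover,*

$$\|v_T\|^2=\mathbb E[\psi(T/\bar T-1)^2],\qquad\|v_R\|^2=\mathbb E[\psi(R^*)^2],\qquad M(v_T,v_R)=-\mathbb E[\psi R^*].\tag{8}$$

**(4) Counterexamples.** If $Q$ is large, a zero-sum game can be destabilized. If $Q$ is not symmetric, a potential game can be made to oscillate. Put

$$\iota(R^*)=\tfrac12\big(\|v_T\|\,\|v_R\|+M(v_T,v_R)\big).$$

**Lemma 5.** *Let $\beta=\infty$, with $\inf\phi=0$ or $\sup\phi=\infty$. Suppose some balanced $R^*\in\mathbb R^m$ has $\iota(R^*)>1$. Then there is a two-population $m\times m$ zero-sum game in which, from almost every homogeneous initial condition, the policies have a limit point that is not a QRE.*

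**Lemma 6.** *Suppose $T$ is not affine on $(\alpha,\beta)$. Then there is a three-population weighted potential PNG with the same failure, from almost every point of a nonempty open set of homogeneous initial conditions.*

Finally, $T$ is affine exactly for the power links.

## V. Examples

### A. Regret Matching with a Bonus

For $\kappa=1$, the rule is $x_a\propto[R_a+1/\lambda]_+$. By Theorem 3, it approaches the QRE set in every weighted potential PNG. It also converges in every weighted zero-sum PNG with two actions per population. With three actions it can fail to converge in a zero-sum game, whatever the bonus.

Three actions also allow lasting heterogeneity. Take $\lambda=1$ and the constant payoff vector $(1,0,0)$. The regrets $(0,-1,-1)$ and $(\frac13,-\frac23,-\frac23)$ are both stationary. Their policies are $(1,0,0)$ and $(\frac23,\frac16,\frac16)$.

### B. Reciprocal Weights

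For $\kappa=-1$, the rule is $x_a\propto1/(1-\lambda R_a)$. It converges to a single QRE in both classes, for any number of actions. Equilibrium regrets are below $1/\lambda$, so the limit is a $1/\lambda$-Nash equilibrium. Softmax has no such bound uniformly in $m$: against $(1,0,\dots,0)$ its regret is $(m-1)/(e^\lambda+m-1)$.

### C. Softplus and Logistic Weights

The links $\ln(1+e^z)$ and $1/(1+e^{-z})$ are positive on $\mathbb R$, have infimum zero, and are not exponential. Each therefore violates both (Z) and (P).

## VI. Discussion

The conclusion of [1, Theorem 4] holds precisely for the power links with $\kappa\in[-1,0]$, so softmax is an endpoint of the convergent family. Positive $\kappa$ preserves convergence in potential games, but preserves zero-sum convergence only for limited numbers of actions.

Three questions remain open. For $m\ge3$, we have not decided (Z) on the interval $[\kappa_m',\kappa_m]$, whose relative width is $O(1/\ln m)$. For $\kappa\ge\kappa_m$ and general initial distributions, we prove only set convergence in potential games. Finally, as in [1], our results concern the continuous-time limit, and we do not analyze the discrete algorithm.

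## Appendix A. Proofs for Sections II and III

The constants $c,C>0$ may change from line to line. They are uniform over agents and time.

### A. Proof of Lemma 1

Picard iteration on bounded measurable functions of $k$ gives local existence and uniqueness. Since $r_k$ is bounded, all regrets stay in a fixed box.

Put $P(R)=\sum_a\int_0^{R_a}\phi$. Because $\langle x_k,r_k\rangle=0$, we have $\dot P=-\sum_aR_a\phi(R_a)$.

Suppose $\beta<\infty$. Within the box, $P\to\infty$ exactly when $\max_aR_a\to\beta$, and then $\sum_aR_a\phi(R_a)\to\infty$. So $\dot P<0$ whenever $P$ is large.

Suppose $\alpha>-\infty$. Then $P$ approaches its infimum exactly when $\max_aR_a\to\alpha$. Near that infimum all $R_a$ are negative, so $\dot P>0$.

Hence regrets stay uniformly away from $\partial\Omega_i$, and the solution is global. ∎

For power links, it follows that $s$, $\sigma$ and $N$ stay bounded above and away from zero. For $\kappa\le0$, policies stay in a compact subset of the interior of the simplex.

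### B. Proof of Theorem 1

Let $\kappa\ne0$. Since $x\propto[y]_+^{1/\kappa}$, the vector $[y]_+$ is proportional to $g(x)$. Pairing with $x$ gives

$$[y]_+=\sigma g(x)=s\nabla N(x).\tag{9}$$

Hence $s=(\sum_a[y_a]_+^{q/\kappa})^{\kappa/q}$ for $q>0$, and $s=m_i(\prod_ay_a)^{1/m_i}$ for $q=0$. In both cases $s$ is $C^1$, with $\nabla_ys=x/N(x)$. Now $\dot y=\mathbf 1+\kappa r-y$ and $\langle x,r\rangle=0$ give the equation for $s$.

The policy is Lipschitz in time. Wherever it is differentiable, its zero coordinates have zero derivative, so $\dot x$ is tangent to the current face. Put

$$d=u-\nabla h-\langle x,u-\nabla h\rangle\mathbf 1=r-(g-\mathbf 1)/\kappa .$$

On the support, $\dot y_a/y_a=(\kappa d_a+g_a)/(\sigma g_a)-1$. The difference between $f_a=\dot x_a/x_a$ and $\dot y_a/(\kappa y_a)$ does not depend on $a$. Since $\mathbb E_\pi[d/g]=\langle x,d\rangle=0$, we get

$$f_a-\mathbb E_\pi f=\frac{d_a}{\sigma g_a}.\tag{10}$$

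Multiplying by $\sigma\pi_av_a/x_a$ and summing proves (4).

For $\kappa=0$ we have $s=\sigma=1$. Equation (10), with the first expression for $d$, follows because $\ln x=R$ modulo $\mathbf 1$. ∎

We record some identities for later use. Let $v$ be tangent to the face of $x$, and put $f=v/x$ and $n(\theta)=N(x+\theta v)$. For $\kappa\ne0$, differentiating (3) at $\theta=0$ gives

$$n'=n\,\mathbb E_\pi f,\qquad n''=\kappa n\,M_x(v,v).\tag{11}$$

We also have

$$\|v\|_1^2\le4m\,M_x(v,v),\qquad(\mathbb E_\pi f)^2\le\kappa\rho(x)M_x(v,v),\tag{12}$$

where the first bound includes $\kappa=0$.

For the first bound, $\sum_ax_af_a=0$ implies $\|v\|_1\le2\sum_ax_a|f_a-\mathbb E_\pi f|$. Apply Cauchy–Schwarz and $\sum_ax_a/g_a=\sum_ax_a^{1+\kappa}\sum_ax_a^{1-\kappa}\le m$.

For the second, $\mathbb E_\pi[f/g]=0$ and $\mathbb E_\pi[1/g]=1$ give $\mathbb E_\pi f=-\operatorname{Cov}_\pi(f,1/g)$. Apply Cauchy–Schwarz and $\operatorname{Var}_\pi(1/g)=\kappa\rho(x)$.

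### C. Proof of Lemma 2

Symmetrizing (5) gives

$$\rho(x)=\frac1\kappa\sum_{a,b}x_ax_b\big[\cosh(\kappa\ln(x_a/x_b))-1\big].$$

So $\rho_m(\kappa)/\kappa$ is nondecreasing. As a supremum of continuous functions, $\rho_m$ is lower semicontinuous. Together with $\rho_m(1)=m-1$, this proves everything except the asymptotics.

Let $Y=-\ln x_a$ with $a$ drawn from $x$, and put $\ell=\ln m$. The display gives $\rho(x)\ge\kappa\operatorname{Var}Y$. Placing mass $1/2$ on one action and spreading the rest evenly yields

$$\rho_m(\kappa)\ge\tfrac14\kappa\ln^2(m-1).$$

Conversely, $Y\ge0$ and $\Pr(Y>\ell+z)\le e^{-z}$. Thus $|Y-\ell/2|$ is stochastically dominated by $\ell/2$ plus a unit exponential variable. For $\kappa<1$, the AM–GM inequality gives

$$1+\kappa\rho(x)\le\big(\mathbb E\cosh\kappa(Y-\ell/2)\big)^2\le\left(\frac{\cosh(\kappa\ell/2)+\kappa\sinh(\kappa\ell/2)}{1-\kappa^2}\right)^2 .$$

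Uniformly for $\kappa\ell^2\in[1,8]$, the two bounds give $\rho_m(\kappa)=\kappa\ell^2/4+O(1/\ell)$. In the same range $m^{\kappa/q}=1+O(1/\ell)$. Monotonicity finishes the proof. ∎

### D. Proof of Theorem 2

For agents $k,l$ in one population, $r_k-r_l$ is a multiple of $\mathbf 1$. Hence $R_k-R_l=e^{-\tau}(R_k(0)-R_l(0))$ modulo $\mathbf 1$. This settles $\kappa=0$, where the unique response is $F(u)$. Assume $\kappa\ne0$.

*Responses.* Along a line $b\mapsto y+b\mathbf 1$, differentiate $s$ and $\sigma=\sum_a[y_a]_+^{1+1/\kappa}/\sum_a[y_a]_+^{1/\kappa}$. Apart from finitely many changes of support,

$$\partial_b\ln s=1/\sigma,\qquad\partial_b\sigma=1-\rho(x).\tag{13}$$

At the lower end of the admissible range of $b$, we have $s\to0$ and hence $\sigma\to0$. As $b\to\infty$, $\sigma\to\infty$.

If $\kappa\le\kappa_m$, then $\sigma$ is nondecreasing. It is in fact strictly increasing. On an interval of constant support it is the restriction of an analytic function that tends to infinity, so it cannot be constant there.

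Since $\sigma=1+\kappa\langle x,R\rangle$, the responses to $u$ correspond bijectively to the points with $\sigma=1$ on the line through $\mathbf 1+\kappa u$. Existence, uniqueness and continuity follow.

*Decay.* Write $y_k=y_l+b(\tau)\mathbf 1+O(e^{-\tau})$, and put $\delta=\ln s_k-\ln s_l$. By (4), $\dot\delta=1/\sigma_k-1/\sigma_l$. For large $\tau$, Lemma 1 places the segment from $y_l$ to $y_l+b\mathbf 1$ in a fixed compact subset of the domain. Integrating (13) along it gives

$$\delta=\int_0^b\frac1\sigma+O(e^{-\tau}),\qquad\dot\delta=-\int_0^b\frac{1-\rho}{\sigma^2}+O(e^{-\tau}).$$

Fix $\varepsilon>0$. By compactness and the strict monotonicity of $\sigma$, there is $c_\varepsilon>0$ such that $\frac d{d\tau}|\delta|\le-c_\varepsilon$ whenever $|\delta|\ge\varepsilon$ and $\tau$ is large. So $\delta\to0$ and $b\to0$, uniformly in $k,l$. This proves part 1.

If $\kappa<\kappa_m$, then $1-\rho\ge c$ by Lemma 2. Hence $\delta\dot\delta\le-c\delta^2+Ce^{-2\tau}$, which proves part 2.

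*Persistence.* Let $\kappa>\kappa_m$. Since $\rho$ is lower semicontinuous in $x$, some interior $x^*$ has $\rho(x^*)>1$. Give one population the constant payoff vector $g(x^*)/\kappa$. On the corresponding line, $\sigma=1$ at $y=g(x^*)$, with negative derivative. As $\sigma\to\infty$, it equals $1$ at a second point. There are thus two stationary regret vectors with different policies. Start half of the population at each. ∎

## Appendix B. Proofs for Section IV

### A. Convergence in Potential Games

Fix a power link.

*Set convergence.* The function $U(\bar x)-\sum_iw_i^{-1}\int h(x_k)\,d\mu_i$ is bounded along the solution. By (4) and Fubini's theorem, its increase over $[0,\tau]$ is

$$\sum_iw_i^{-1}\int\!\!\int_0^\tau\sigma_kM_{x_k}(\dot x_k,\dot x_k)\,d\tau'\,d\mu_i .$$

By (12), $\dot{\bar x}\in L^2(0,\infty)$, and $\dot x_k\in L^2(0,\infty)$ for almost every $k$. For those $k$ we have $\dot r_k\in L^2$. The equation $\frac d{d\tau}(r_k-R_k)=\dot r_k-(r_k-R_k)$ then gives $r_k-R_k\to0$.

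Along any sequence of times tending to infinity, Lemma 1 gives a subsequence on which the regret distributions converge weakly. By bounded convergence, the limit is concentrated on vectors with

$$R=u_i(\bar x)-\langle F(R),u_i(\bar x)\rangle\mathbf 1,$$

where $\bar x$ is the limiting mean. Its image under $F$ is a QRE. The limit set of a continuous path in a compact metric space is compact and connected. This proves (P).

*Reduction to finitely many agents.* If there are finitely many groups, choose one representative $k$ from each and let $\mu_k$ be the mass of its group. If instead $\kappa<\kappa_m$, choose one representative per population and put $\mu_k=1$.

Let $\hat x$ be the weighted means of the representatives. In both cases $|\bar x-\hat x|\le Ce^{-\gamma\tau}$, using Theorem 2 in the second. With $i$ denoting the population of $k$, define

$$W=U(\hat x)-\sum_k\frac{\mu_k}{w_i}h(x_k),\qquad\Lambda^2=\sum_{k,a}\frac{x_{ka}d_{ka}^2}{g_a(x_k)}=\sum_k\sigma_k^2M_{x_k}(\dot x_k,\dot x_k).$$

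The last equality is (10). Define $\Gamma$ by the first formula for $\Lambda$, but with $d$ computed from $u_i(\hat x)$. Then $W$ and $\Gamma$ depend only on the representatives' policies. By (4) and (12), almost everywhere,

$$|\Gamma-\Lambda|\le Ce^{-\gamma\tau},\qquad\sum_k|\dot x_k|\le C\Lambda,\qquad\dot W\ge c\Lambda^2-Ce^{-2\gamma\tau}.$$

In particular, $W$ converges to some $W^*$.

*Gradient inequality.* We claim that, for some $\theta\in[\frac12,1)$ and all large $\tau$,

$$|W-W^*|^\theta\le C\Gamma .\tag{14}$$

We use the following form of the Łojasiewicz inequality. Let $f$ be $C^1$ on a bounded open set and definable in the real field expanded by restricted analytic functions and real powers. For every $f^*\in\mathbb R$, there are $\theta<1$ and $C$ such that $|f-f^*|^\theta\le C|\nabla f|$ wherever $|f-f^*|$ is small. This is [17, Theorem 1] applied to $\pm(f-f^*)$, together with the power asymptotics of one-variable functions in this structure [18].

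For $\kappa\le0$, policies stay in a compact interior set. There $W$ is analytic and its tangential gradient has norm at most $C\Gamma$. So (14) holds.

For $\kappa>0$, fix the supports and substitute $x_{ka}=z_{ka}^{2/q}/\sum_bz_{kb}^{2/q}$ on the bounded open set

$$\Big\{z>0:\ \tfrac12<\sum_bz_{kb}^{2/q}<2\ \text{ for all }k\Big\}.$$

The resulting function is definable, because the logarithm in $h$ has its argument in $[1/m,1]$. At $z=x^{q/2}$,

$$\partial_{z_{ka}}W=\frac{2\mu_k}{qw_i}\,x_{ka}^{(1-\kappa)/2}d_{ka},$$

with $d$ computed from $u_i(\hat x)$. Since $x_a/g_a\ge x_a^{1-\kappa}/m$, we get $|\nabla_zW|\le C\Gamma$. There are finitely many choices of supports, so (14) holds.

*Finite length.* We absorb the decaying error as in [19]. Put $H=W^*-W+Ke^{-2\gamma\tau}$ with $K$ large. Then $-\dot H\ge c(\Lambda+e^{-\gamma\tau})^2$ and $H\to0$, so $H>0$. By (14), $H^\theta\le C(\Lambda+e^{-\gamma\tau})$ for large $\tau$. Hence

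$$-\frac d{d\tau}H^{1-\theta}\ge c\Lambda .$$

The representatives' paths therefore have finite length and converge. Every other agent either coincides with its representative or approaches it by Theorem 2. ∎

### B. Convergence in Zero-Sum Games

*Proof of Lemma 3.* Let $\kappa\ne0$, and write $N=N(x)$ and $N^*=N(x^*)$. At $R^*$ we have $\sigma^*=1$ and $s^*=1/N^*$. Equation (4) and the definition of $G$ give

$$\kappa\frac d{d\tau}G(x^*,R)=\frac{N^*}N-1+\kappa\langle x-x^*,u\rangle-\kappa G(x^*,R),$$

$$\kappa G(x,R^*)=\frac N{N^*}-1-\kappa\langle x-x^*,u^*\rangle .$$

Adding these proves (6). For $\kappa=0$, the derivative equals $\langle x-x^*,u-\ln x\rangle$, and $u^*=\ln x^*$ modulo $\mathbf 1$. This again gives (6). ∎

Now assume $\kappa\le0$, or $m=2$, or $\kappa<\kappa_m'$. In each case $\kappa\le\kappa_m$. By Theorem 2 and Brouwer's theorem, a QRE $x^*$ exists and every QRE is homogeneous. It suffices to prove mean-square convergence to $x^*$. Theorem 2 then gives convergence of every agent, and uniqueness follows because each QRE defines a stationary solution.

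Let $D$ be the Bregman divergence of $N/\kappa$, or of $h$ when $\kappa=0$. By (9), (11) and (12), for the policies under consideration,

$$G(x',R)\ge sD(x',x)\ge c|x'-x|^2 .$$

The first inequality is an equality when $\kappa\le0$.

The quadratic polynomial in Definition 2 vanishes on the product of the simplices. Its quadratic part therefore vanishes on tangent directions, which means

$$\sum_i\omega_i\langle\bar x_i-x_i^*,u_i(\bar x)-u_i(x^*)\rangle=0.$$

Thus $\mathcal V=\sum_i\omega_i\int G(x_i^*,R_k)\,d\mu_i$ satisfies

$$\dot{\mathcal V}=-\sum_i\omega_i\int\big[G(x_i^*,R_k)+G(x_k,R_i^*)-\Xi_k\big]\,d\mu_i .\tag{15}$$

*Case $\kappa\le0$.* Here $\Xi\le0$, so $\dot{\mathcal V}\le-\mathcal V$. By Theorem 2, $x_k-x_i^*=O(e^{-\gamma\tau})$ uniformly, for some $\gamma\in(0,\frac12]$. By (4), also $s_k-s_i^*=O(e^{-\gamma\tau})$.

The divergences $D(x,x^*)$ and $D(x^*,x)$ have the same positive definite quadratic part at $x^*$. Hence

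$$G(x_k,R_i^*)\ge(1-Ce^{-\gamma\tau})\,G(x_i^*,R_k).$$

Now (15) gives $\dot{\mathcal V}\le-(2-Ce^{-\gamma\tau})\mathcal V$, so $\mathcal V=O(t^{-2})$. This is the rate in part (b). It is attained in the zero game: there each regret vector equals its initial value divided by $t$, so the policy error has order $1/t$ unless that value is a multiple of $\mathbf 1$.

*Setup for $\kappa>0$.* Now $m^{-\kappa/q}\le N\le1$. Hence $s^*\ge1$, and (4) gives $s\ge1-e^{-\tau}$. With $\mathcal J=D(x,x^*)+D(x^*,x)$,

$$G(x^*,R)+G(x,R^*)\ge(1-e^{-\tau})\mathcal J .\tag{16}$$

*Case $0<\kappa<\kappa_m'$.* Put $\eta=m^{\kappa/q}\rho_m(\kappa)<1$ and $n(\theta)=N(x^*+\theta(x-x^*))$. This function is convex and $C^1$ on $[0,1]$, and $\int_0^1n''=\kappa\mathcal J$. By (11) and (12), $n'^2\le\rho_m\,n\,n''$ on $(0,1)$. Therefore

$$(N-N^*)^2\le\int_0^1n'^2\le\rho_m\max(N,N^*)\,\kappa\mathcal J,$$

so $\Xi\le\eta\mathcal J$. For large $\tau$, (15) and (16) give

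$$\dot{\mathcal V}\le-\Big(1-\frac{\eta}{1-e^{-\tau}}\Big)\mathcal V,$$

and thus $\mathcal V=O(t^{-(1-\eta)})$.

*Case $m=2$, $0<\kappa\le1$.* Put $n(p)=N(p,1-p)$. Then

$$n'=\frac{p^\kappa-(1-p)^\kappa}{n^\kappa},\qquad n''=\frac{\kappa\,(p(1-p))^{\kappa-1}}{n^{1+2\kappa}} .$$

For $\frac12\le p<1$ we have $p\le n$, and concavity gives $p^\kappa-(1-p)^\kappa\le\kappa(1-p)^{\kappa-1}(2p-1)$. Hence

$$|n'|\le1,\qquad|n'|/n^2\le(2p-1)(p/n)^{1-\kappa}n''<n''.$$

By symmetry, $|n'|\le1$ and $|n'|/n^2<n''$ on all of $(0,1)$. For $p\ne p^*$, it follows that

$$\kappa\Xi=\int_{p^*}^pn'\cdot\int_{p^*}^p\frac{n'}{n^2}<(p-p^*)\int_{p^*}^pn''=\kappa\mathcal J .$$

So $\mathcal J-\Xi$ is a continuous function of $x$ that is positive except at $x^*$. By (15) and (16), $\sum_i\omega_i\int(\mathcal J-\Xi)\,d\mu_i$ is integrable in time. It is also uniformly continuous, so it tends to zero. Mean-square convergence follows by compactness. ∎

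### C. Proof of Lemma 4 and Three Auxiliary Facts

The linearization of (1) is

$$\dot\xi=\delta u-\langle x^*,\delta u\rangle\mathbf 1-\langle R^*,v\rangle\mathbf 1-\xi .$$

Averaging gives the equation for $e$. For $f=v/x^*$ and $f'=v'/x^*$,

$$M(v,v')=\mathbb E[Tff']-\mathbb E[Tf]\,\mathbb E[Tf']/\bar T .$$

Differentiating $F$ gives $f=\psi\xi-\mathbb E[\psi\xi]$. Hence

$$\xi=T\big(f+(e-\mathbb E[Tf])/\bar T\big).$$

So $(v,e)$ are coordinates and $\xi^\sharp=v+ev_T$. Substituting this into $\dot\xi^\sharp=\delta u^\sharp-\xi^\sharp$ gives (7).

For any $\xi$, the vector $\tilde\xi=\xi-(\mathbb E\xi)\mathbf 1$ has $e=0$. Thus $\xi^\sharp=\tilde\xi^\sharp=DF(R^*)\tilde\xi$, and $M(\xi^\sharp,\xi'^\sharp)=\mathbb E[\psi\tilde\xi\tilde\xi']$. This gives (8). ∎

**Fact 1.** *If homogeneous policies converge, the regrets converge to a rest point and the limit is a QRE.* This follows from $\dot R=r-R$ and Lemma 1. In particular, policies with a limit point outside the QRE set do not converge.

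**Fact 2.** *Suppose a locally Lipschitz vector field is $C^1$ near a rest point that has an eigenvalue of positive real part. Then the initial conditions converging to that point form a null set.*

By the center-stable manifold theorem [20, Theorem III.7], orbits that stay near the point lie in a $C^1$ manifold of positive codimension. The set in question lies in the union of the preimages of this manifold at integer times. These preimages are null, because flow maps are locally bi-Lipschitz.

**Fact 3.** *Take any finitely supported law of mean zero on $(\alpha,\beta)$. There are balanced vectors that contain all its atoms as coordinates and for which the three expectations in (8) are arbitrarily close to their values under this law.*

Let the atoms be $z_j$, with masses $p_j$. Take $\lfloor\ell p_j/\phi(z_j)\rfloor$ copies of $z_j$. As $\ell\to\infty$, the sum $\sum_aR_a\phi(R_a)$ stays bounded. The function $z\phi(z)$ maps a small compact interval around zero onto a neighborhood of zero, so boundedly many extra coordinates from that interval cancel the sum. Their total weight under $x^*$ tends to zero, while the weight of $z_j$ tends to $p_j$.

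### D. Proof of Lemma 5

The unit vector $v_0$ bisecting $v_T$ and $v_R$ satisfies $M(v_0,Qv_0)=\iota>1$. Let $B$ be $M$-symmetric with eigenvalues $1,\dots,m-1$ and $Bv_0=v_0$. Put $v_i=x_i-x^*$. Give population 1 the payoff

$$\langle R^*,x_1-x_2\rangle+L\,M(v_1,Bv_2),$$

and give population 2 its negative. Then $(x^*,x^*)$ is a QRE.

*For large $L$, this is the only homogeneous QRE.* At any homogeneous QRE, each regret vector is $O(L)$ and satisfies $\sum_aR_a\phi(R_a)=0$. Its largest coordinate $z\ge0$ therefore obeys

$$z\phi(z)\le m\max_{-CL\le z'\le0}|z'|\phi(z').$$

The right side is $O(L)$, and it is $o(L)$ if $\inf\phi=0$. Under either hypothesis on $\phi$, we obtain $z=o(L)$.

As $L\to\infty$, these QRE thus approach the Nash set of the zero-sum game $M(v_1,Bv_2)$. That set is $\{(x^*,x^*)\}$, since $x^*$ is interior and $B$ is invertible.

An interior policy $x$ comes from at most one balanced vector. Indeed, two distinct vectors with policy $x$ are strictly ordered coordinatewise, so $\langle x,R\rangle$ cannot vanish for both. The map $R\mapsto(F(R),\langle F(R),R\rangle)$ has the invertible derivative $\xi\mapsto(v,e+\langle R^*,v\rangle)$ at $R^*$. So, near $x^*$, the balanced vector is a $C^1$ function of $x$.

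At our QRE this gives

$$LBv_2=(R_1-R^*)^\sharp=O(|v_1|),\qquad-LBv_1=(R_2-R^*)^\sharp=O(|v_2|).$$

For large $L$, these force $v_1=v_2=0$.

*Instability.* By (7), the linearized variable $v_1+\mathrm iv_2$ evolves under the operator $Q-I-\mathrm iLB$. The eigenvalues of $B$ are simple, so this operator has an eigenvalue

$$-\mathrm iL+\iota-1+O(1/L).$$

Its real part is positive for large $L$. By Facts 1 and 2, almost every homogeneous solution fails to converge to $(x^*,x^*)$. It therefore has another limit point, which is not a QRE. ∎

### E. Proof of Lemma 6

*Choice of the rest point.* Take a finitely supported mean-zero law whose atoms include three points at which the graph of $T$ is not collinear. Mix it with a large mass at zero. By (8) and Fact 3, we obtain a balanced $R^*$ for which $v_T$ and $v_R$ are linearly independent and $\|v_T\|\|v_R\|<\frac14$.

Let $\Pi$ be the orthogonal projection onto their span, and let $v_0$ be a unit vector in that plane. Split $Q=Q_s+J$ into its $M$-symmetric and $M$-skew parts. Both vanish on the orthogonal complement of the plane, and $\|Q_s\|<\frac14$. On the plane, $J$ has eigenvalues $\pm\mathrm i\varpi$ with $\varpi>0$. Put

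$$\chi=\frac{\psi(0)}4,\qquad\vartheta=\frac\chi{2(1+\varpi^2)},\qquad B=(1-\varepsilon\vartheta)\Pi-Q_s .$$

We will take $\varepsilon>0$ small and then $L$ large.

*The game.* Populations 1 and 2 have one action for each coordinate of $R^*$, and we write $v_i=x_i-x^*$. Population 3 has two actions and policy $(\frac12+p,\frac12-p)$. Define

$$U=\langle R^*,x_1+x_2\rangle+M(v_1,Bv_2)+\frac\varepsilon L\,p\,M(v_0,v_1+v_2),$$

and let $u_i=w_i\nabla_iU$ with $(w_1,w_2,w_3)=(1,1,L^2/\varepsilon)$. This is a weighted potential PNG on a triangle, with rest point $(R^*,R^*,0)$. The payoff difference between the two actions of population 3 is $L\,M(v_0,v_1+v_2)$.

For homogeneous solutions, put $\zeta=L(R_1-R^*,R_2-R^*)$. Since $F$ is $C^1$ near $R^*$, expanding (1) gives

$$\dot\zeta=\mathcal A_\varepsilon\zeta+\varepsilon p\,\mathbf c+o(1)|\zeta|\qquad(L\to\infty).\tag{17}$$

This holds uniformly for bounded $\zeta$ and $|p|\le\frac12$. The vector $\mathbf c$ is fixed, and $\mathcal A_\varepsilon$ does not depend on $L$.

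Express $\zeta$ in the coordinates of Lemma 4. Let $v_+$ and $v_-$ be the sum and difference of its two tangent components. Then $\mathcal A_\varepsilon$ is block triangular. Its diagonal blocks for $v_+$ and $v_-$ are

$$-I+Q+B=J-\varepsilon\vartheta\Pi-(I-\Pi),$$

$$-I+Q-B=J+2Q_s-I-(1-\varepsilon\vartheta)\Pi,$$

and the two remaining blocks equal $-1$. Hence $\mathcal A_0$ is invertible, and all eigenvalues of $\mathcal A_\varepsilon$ have negative real part for small $\varepsilon>0$.

*A trapping region.* Take a quadratic Lyapunov function for $\mathcal A_\varepsilon$. On the boundary of a sufficiently large sublevel set $\mathcal E$, the field $\mathcal A_\varepsilon\zeta+\varepsilon p\,\mathbf c$ points strictly inward for all $|p|\le\frac12$. By (17), $\mathcal E\times\Omega_3$ is forward invariant for large $L$.

*Only one QRE can be a limit point.* Every policy limit point from this region has $v_1,v_2=O(1/L)$. If it is a QRE, the corresponding rest point has $\zeta$ bounded independently of $L$. At that rest point, (17) and $R_3=r_3$ give

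$$|\zeta|\le C\varepsilon|p|+o(1)|\zeta|,\qquad|p|\le C|R_3|\le CL\,|M(v_0,v_1+v_2)|\le C|\zeta| .$$

Here $C$ is independent of small $\varepsilon$ and of sufficiently large $L$. Thus $\zeta=0$ and $p=0$.

*This QRE is unstable.* To first order, $p=\chi(R_{31}-R_{32})$. In the linearization of the full system, $z=\Pi v_+$ and $p$ satisfy the closed equations

$$\dot z=(J-\varepsilon\vartheta)z+2\varepsilon p\,v_0,\qquad\dot p=-p+\chi M(v_0,z).$$

Their eigenvalues are $\mu-\varepsilon\vartheta$, where

$$(\mu+1-\varepsilon\vartheta)(\mu^2+\varpi^2)=2\varepsilon\chi\mu .$$

One root is $\mu=\mathrm i\varpi+\varepsilon\chi/(1+\mathrm i\varpi)+O(\varepsilon^2)$. The corresponding eigenvalue has real part $\varepsilon\vartheta+O(\varepsilon^2)>0$.

By Facts 1 and 2, almost every solution starting in the interior of $\mathcal E\times\Omega_3$ fails to converge to this QRE. It therefore has a limit point that is not a QRE. ∎

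### F. Completion of the Proof of Theorem 3

*Part (a).* Sufficiency and single-point convergence were proved in Appendix B-A.

If (P) holds, Lemma 6 gives $T(z)=1/\lambda+\kappa z$ for some $\lambda>0$ and real $\kappa$. Integrating $\phi'/\phi=1/T$ gives the formula in (2) on $(\alpha,\beta)$. We have $T>0$ on this interval. A finite $\alpha$ must be a zero of the formula, and a finite $\beta$ must be a nonintegrable pole. Hence $(\alpha,\beta)=\{z:1+\kappa\lambda z>0\}$. The Lipschitz condition forces $\kappa\le1$, and nonintegrability forces $\kappa\ge-1$.

*Part (c).* Convergence was proved in Appendix B-B.

If $\kappa>\kappa_m$, choose an interior $x^*$ with $\rho(x^*)>1$ and put $R^*=(g(x^*)-\mathbf 1)/\kappa$. This vector is balanced, with $T=g(x^*)$, $\bar T=1$ and $v_T=\kappa v_R$. By (8),

$$\iota=\frac{\mathbb E[1/g]-1}\kappa=\rho(x^*)>1,$$

so Lemma 5 applies.

*Part (b).* Combine parts (a) and (c), the limit $\kappa_m\to0$, and the case $\kappa\le0$ of Appendix B-B.

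*Part (d).* Softmax satisfies (Z) by part (b). Now let $\phi$ be nonexponential. By Lemma 5 and Fact 3, it suffices to find finitely supported mean-zero laws on which $\iota$, computed from (8), is unbounded.

Suppose $\alpha>-\infty$. Then $\ln\phi\to-\infty$ at $\alpha$, so $\psi$ is unbounded near $\alpha$. For $z\in(\alpha,0)$, the mean-zero law on $\{z,1\}$ has

$$\iota\ge-\mathbb E[\psi R^*]=\frac{|z|}{1+|z|}\big(\psi(z)-\psi(1)\big).$$

This is unbounded as $z\downarrow\alpha$.

Suppose $\alpha=-\infty$. The hypothesis gives $\int_{\mathbb R}\psi=\infty$. With $\Psi(z)=\psi(z)+\psi(-z)$, there is therefore a sequence $z\to\infty$ along which $z^2\Psi(z)\to\infty$.

Fix a finitely supported mean-zero law, with expectation $\mathbb E_0$, on whose support $\psi$ is nonconstant. Put mass $\frac14\min\{1,1/(z\Psi(z))\}$ on each of $\pm z$, and distribute the remaining mass according to the fixed law. Then $\mathbb E[\psi R^*]$ stays bounded, while

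$$\|v_R\|^2\ge\tfrac14\min\{z^2\Psi(z),z\}\to\infty,\qquad\|v_T\|^2\ge\tfrac12\min_{c\in\mathbb R}\mathbb E_0[\psi(cT-1)^2]>0 .$$

Hence $\iota\to\infty$.

The final assertion of Theorem 3 follows from Lemmas 5 and 6 and Fact 1. ∎
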